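# The Fisher divergence as a minimax limit for score-based detection of high-dimensional Gaussian mean shifts

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The delay of the score-based Shiryaev algorithm is governed by a scaled Fisher divergence, which can be far smaller than the Kullback-Leibler divergence. We ask whether any other use of the scores can do better. We consider Gaussian mean shifts in dimension $d$, with an unknown precision matrix, a known multiplier, and a fixed geometric prior. A rule sees scores and Laplacians at the observations, and may evaluate the scores at $q$ further adaptively chosen points. As the false alarm level $\alpha$ tends to zero, the suitably calibrated score-based Shiryaev algorithm is first-order minimax if and only if $|\log\alpha|=o(d-q)$. It is minimax within an additive constant if and only if $|\log\alpha|=O(\sqrt{d-q})$. Between these scales we find the largest possible improvement, with its exact leading constant. These results place no bound on the condition number. For $q=0$, first-order optimality persists at the smallest condition number compatible with the two divergences.

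**KEYWORDS:** Fisher divergence; Hyvärinen score; minimax lower bound; quickest change detection; Wishart matrix

## 1. INTRODUCTION

When the pre- and post-change densities are known, the best Bayesian detection delay is determined to first order by their Kullback-Leibler divergence and the tail of the prior (Shiryaev 1963; Tartakovsky and Veeravalli 2005). For models known only through their scores, Wu et al. (2024) proposed a CUSUM rule driven by Hyvärinen scores, and Banerjee and Tarokh (2024) developed its Bayesian counterpart. In their delay formulas the Kullback-Leibler divergence $K$ gives way to $I=\lambda\mathbb D_{\mathrm F}$, a multiple of the Fisher divergence. The ratio $I/K$ can be arbitrarily small, even for Gaussian mean shifts.

Later work narrows this gap by using more information. Adibi et al. (2025) assume an oracle that estimates the log-ratio of the normalizing constants. Moushegian, Banerjee, and Tarokh (2026) weight the scores by a matrix fitted to the model. For a Gaussian mean shift, the weight that recovers the likelihood ratio requires the covariance matrix. Zabolotnii (2026) computes the efficiency of rules driven by a given increment, without claiming optimality. We know of no published bound showing that the Fisher divergence limits *all* score-based rules.

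In this article, we prove such a bound for Gaussian mean shifts with given $\lambda$, $I$ and $K$ and an otherwise arbitrary precision matrix. Fix the parameter $\rho$ of the geometric prior and put $\mu=I+|\log(1-\rho)|$. Allow a rule $q$ score evaluations away from the data. If $\sqrt{d-q}\ll|\log\alpha|\ll d-q$, the minimax delay is

$$
\frac{|\log\alpha|}{\mu}-(1+o(1))\,\frac{K-I}{\mu^3}\,\frac{|\log\alpha|^2}{d-q}.
$$

Up to a constant, the first term is the delay of the recursion of Banerjee and Tarokh, calibrated as in their Section 7. Hence even $0.99d$ adaptive score evaluations cannot improve its worst-case first-order delay when $|\log\alpha|=o(d)$. A lower bound over Gaussian models also holds over every larger class.

The proof borrows two ideas. One is the Hunt–Stein method of averaging over a nearly invariant prior (Lehmann and Romano 2005, Chapter 8). The other is the use of Wishart Schur complements against adaptive matrix-vector products. Braverman et al. (2020) used it to prove lower bounds for computing eigenvalues and solving linear systems. Our rules also receive samples from the model, and these samples produce the second term above. In classification, Bickel and Levina (2004) found a related advantage in not inverting a high-dimensional covariance matrix.

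Section 2 formulates the problem, and Section 3 reviews the score-based Shiryaev algorithm. Section 4 gives a faster rule. Sections 5 and 6 prove the matching lower bound and the main result, Theorem 6.3. Section 7 treats well-conditioned models.

## 2. BACKGROUND AND PROBLEM FORMULATION

Under $\mathsf P_k$, the independent observations $X_i\in\mathbb R^d$ have density $f_0$ for $i<k$ and $f_1$ for $i\ge k$. Under $\mathsf P_\infty$ there is no change. The change point $\nu$ has prior $\pi_k=\rho(1-\rho)^{k-1}$. With $r=|\log(1-\rho)|$, a stopping time $\tau\geq1$ has

$$
\mathrm{PFA}(\tau)=\sum_k\pi_k\mathsf P_\infty(\tau<k)=\mathsf E_\infty[e^{-r\tau}],\qquad 
\mathrm{ADD}(\tau)=\sum_k\pi_k\mathsf E_k[(\tau-k+1)^+].
$$

The score of Hyvärinen (2005) is $\mathcal S_{\mathrm H}(x,f)=\frac12|\nabla\log f(x)|^2+\Delta\log f(x)$. Put

$$
Z_i=\lambda\big(\mathcal S_{\mathrm H}(X_i,f_0)-\mathcal S_{\mathrm H}(X_i,f_1)\big),\qquad\text{where }\lambda>0\text{ solves }\mathsf E_\infty[e^{Z_1}]=1. \tag{2.1}
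$$

Let $f_j=\mathcal N(\theta_j,\Omega^{-1})$, and define

$$
a=\nabla\log(f_1/f_0)=\Omega(\theta_1-\theta_0),\qquad Y_i=-\nabla\log f_0(X_i)=\Omega(X_i-\theta_0).
$$

Then $Y_i$ is $\mathcal N(0,\Omega)$ before the change and $\mathcal N(a,\Omega)$ after it. The Fisher divergence is $\mathbb D_{\mathrm F}=|a|^2/2$, and $Z_i=\lambda(a^\top Y_i-|a|^2/2)$. Therefore

$$
\lambda=\frac{|a|^2}{a^\top\Omega a},\qquad I=\lambda\mathbb D_{\mathrm F}=\frac{|a|^4}{2a^\top\Omega a},\qquad K=\tfrac12a^\top\Omega^{-1}a. \tag{2.2}
$$

The variable $Z_i$ is $\mathcal N(-I,2I)$ before the change and $\mathcal N(I,2I)$ after it, so it is its own log-likelihood ratio.

Fix $\lambda>0$ and $0<I<K$. Let $\mathcal G$ be the class of Gaussian mean shifts on $\mathbb R^d$ with these three values. Rescaling the observations changes $\lambda$ but not $I$ or $K$, so we take $\lambda=1$ in the proofs.

A *score-based rule with $q$ queries* is a measurable, possibly randomized, stopping rule with the following information.

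1. It knows $d,q,\alpha,\rho,\lambda,I$ and $K$.
2. At time $i$ it receives $X_i$, together with $\nabla\log f_j(X_i)$ and $\Delta\log f_j(X_i)$ for $j=0,1$.
3. It may evaluate the same functions at up to $q$ other points in total, chosen adaptively at any times.

The Laplacians all equal $-\operatorname{tr}\Omega$. The Hessian is not supplied, although $d$ queries would recover it. The minimax delay is

$$
\mathrm{ADD}^*=\inf\Big\{\sup_{\mathcal G}\mathrm{ADD}(\tau):\ \tau\text{ is such a rule and }\sup_{\mathcal G}\mathrm{PFA}(\tau)\le\alpha\Big\}.
$$

We assume $\alpha\le1/e$ and $0\le q\le d-2$, and write

$$
L=|\log\alpha|,\quad b=L+|\log\rho|,\quad D=d-q,\quad \mu=I+r,\quad \gamma=K-I.
$$

Constants $C$, and those implied by $O(\cdot)$, depend only on $\rho$, $I$ and $K$.

## 3. SCORE-BASED SHIRYAEV ALGORITHM

The statistic of Banerjee and Tarokh (2024) is

$$
S_n=\frac{S_{n-1}+\rho}{1-\rho}\,e^{Z_n}=\rho\sum_{k=1}^n\exp\sum_{i=k}^n(Z_i+r),\qquad S_0=0. \tag{3.1}
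$$

We stop at $\tau_{ss}=\min\{n:S_n\ge1/\alpha\}$.

Their Theorems 5.1 and 6.1 use a smaller multiplier $t\lambda$, chosen so that $\mathsf E_\infty[e^{tZ_1}]=1-\rho$. On $\mathcal G$ this means $t(1-t)I=r$, and the resulting rate is $tI+r=t(2-t)I<\mu$. We therefore use (2.1), as they do in their Gaussian example.

Let $\Lambda_n$ be the log-likelihood ratio of $\mathsf P_k$ to $\mathsf P_\infty$ in some filtration. If $T$ is a stopping time with $T$ and $\Lambda_T$ integrable under $\mathsf P_k$, a change of measure and Jensen's inequality give

$$
-\log\mathsf E_\infty[e^{-rT}]\le\mathsf E_k[\Lambda_T]+r\,\mathsf E_k[(T-k+1)^+]+r(k-1). \tag{3.2}
$$

Define $N(x)=\min\{n\ge0:\sum_{i\le n}(Z_i+r)\ge x\}$. Lorden (1970) showed that a random walk with steps distributed as $X$, where $\mathsf EX>0$, has mean overshoot at most $\mathsf E[(X^+)^2]/\mathsf EX$ over any nonnegative level. With Wald's identity, this gives

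$$
\mathsf E_1[N(x)]\le x^+/\mu+C. \tag{3.3}
$$

The next lemma is standard; compare Zabolotnii (2026, Theorem 5.1).

**Lemma 3.1.** *For every model in $\mathcal G$, $\mathrm{PFA}(\tau_{ss})\le\alpha$ and $\mathrm{ADD}(\tau_{ss})=L/\mu+O(1)$. For all integers $k,m\ge1$,*

$$
\mathsf E_k[(\tau_{ss}\wedge m)^2]\le L^2/\mu^2+CL^{3/2}+2mk. \tag{3.4}
$$

*Proof.* The process $e^{-rn}(1+S_n)$ is a nonnegative $\mathsf P_\infty$-martingale of mean one. Optional stopping gives the false alarm bound.

By (3.1), under $\mathsf P_k$ we have $\tau_{ss}\le k-1+N$, where $N$ has the $\mathsf P_1$-law of $N(b)$. Thus (3.3) bounds the delay from above. Inequality (3.2), with $\Lambda_n=\sum_{i=k}^nZ_i$, bounds it from below.

For $N=N(b)$ we have

$$
\mu N\le b+|Z_N+r|+\Big|\sum_{i\le N}(Z_i-I)\Big|.
$$

The last two terms have second moments $O(L)$ under $\mathsf P_1$. This follows from Wald's identities and $(Z_N+r)^2\le\sum_{i\le N}(Z_i+r)^2$. Hence $\mathsf E_1[N^2]\le L^2/\mu^2+CL^{3/2}$. Finally, $(\tau_{ss}\wedge m)^2\le N^2+2mk$. □

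## 4. A SUBSPACE ALGORITHM AND ITS FALSE ALARM AND DELAY ANALYSIS

The likelihood ratio projects $Y_i$ on $\Omega^{-1}a$, which maximizes $a^\top v-\frac12v^\top\Omega v$. The Hyvärinen increment projects it on $\lambda a$, the maximizer over multiples of $a$. We now maximize over a larger subspace.

Choose linearly independent vectors $u_1,\dots,u_q$ orthogonal to $a$. Querying at $X_1+u_j$ reveals $\Omega u_j$. Fix an integer $n\ge1$ and let

$$
\mathcal V=\operatorname{span}\{a,\ u_1,\dots,u_q,\ X_2-X_1,\dots,X_n-X_1\}.
$$

The rule knows $a^\top\Omega a$ from (2.2), and it knows $\Omega(X_i-X_1)=Y_i-Y_1$. It can therefore compute

$$
J=\max_{v\in\mathcal V}\big(a^\top v-\tfrac12v^\top\Omega v\big) \tag{4.1}
$$

and the maximizer $v$, which satisfies $a^\top v=v^\top\Omega v=2J$. Set

$$
\Lambda=\sum_{i=1}^nv^\top Y_i-nJ,\qquad T=\min\Big\{t\ge n:\ \Lambda+\sum_{i=n+1}^tZ_i+rt\ge b\Big\}.
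$$

Following Lorden (1971), we start a copy of this test at every time. Let $T^{(k)}$ be $T$ computed from $X_k,X_{k+1},\dots$, reusing the same queries. Define $\tau_{sub}=\min_k(k-1+T^{(k)})$.

Let $\psi(x)=\mu x+\gamma x\min\{1,x/D\}$, and let $n_*>0$ solve $\psi(n_*)=L$.

**Theorem 4.1.** *For every $n$ and every model in $\mathcal G$, $\mathrm{PFA}(\tau_{sub})\le\alpha$. For a suitable $n$, depending only on the known parameters,*

$$
\sup_{\mathcal G}\mathrm{ADD}(\tau_{sub})\le n_*+C\Big(1+\frac L{\sqrt{D+L}}\Big).
$$

*Proof.* Under both $\mathsf P_\infty$ and $\mathsf P_1$, the sum $\sum_{i\le n}Y_i$ is independent of the differences $X_i-X_1$. Given these differences, $\Lambda$ is $\mathcal N(-nJ,2nJ)$ under $\mathsf P_\infty$ and $\mathcal N(nJ,2nJ)$ under $\mathsf P_1$.

Thus $\exp(\Lambda+\sum_{i=n+1}^tZ_i)$, $t\ge n$, is a $\mathsf P_\infty$-martingale of mean one. Optional stopping gives $\mathsf E_\infty[e^{-rT}]\le e^{-b}$, and so

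$$
\mathrm{PFA}(\tau_{sub})\le\sum_{k\ge1}e^{-r(k-1)}e^{-b}=\alpha.
$$

For the delay, put $R=b-\Lambda-rn$. By (3.3),

$$
\mathrm{ADD}(\tau_{sub})\le\mathsf E_1[T]\le n+\mathsf E_1[R^+]/\mu+C. \tag{4.2}
$$

The number $2J$ is the squared length of the projection of $\Omega^{-1/2}a$ on $\Omega^{1/2}\mathcal V$. Let $J_0\in[I,K]$ be the value of (4.1) for $\mathcal V_0=\operatorname{span}\{a,u_1,\dots,u_q\}$. The orthogonal complement of $\Omega^{1/2}\mathcal V_0$ has dimension $D-1$. Under $\mathsf P_1$, the projections of the vectors $\Omega^{1/2}(X_i-X_1)$ span a uniformly random subspace of it. Hence

$$
J=J_0+(K-J_0)B,
$$

where $B$ is the sum of $\min\{n-1,D-1\}$ squared coordinates of a uniform unit vector in $\mathbb R^{D-1}$.

If $n\ge D$, then $B=1$. Otherwise $B$ has mean $(n-1)/(D-1)$ and variance at most $1/D$. In both cases

$$
\mathsf E_1[R]\le x:=b+\gamma-\psi(n),\qquad \operatorname{Var}_1(R)\le Cn.
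$$

If $n_*<2$, then $L$ is bounded and $n=1$ proves the theorem. Otherwise take

$$
s=\min\{n_*/2,\sqrt{D+L}\},\qquad n=\lfloor n_*-s\rfloor .
$$

Bounding the slope of $\psi$ on $[0,n_*]$ gives

$$
\mu s\le x\le(n_*-n)\big(\mu+2\gamma\min\{1,n_*/D\}\big)+C.
$$

The inequality $(x+z)^+\le x+z+z^2/(4x)$, applied to $z=R-\mathsf E_1R$, gives $\mathsf E_1[R^+]\le x+Cn/x$. Since $L/(K+r)\le n_*\le L/\mu$, the right side of (4.2) is at most

$$
n_*+C\big(1+s\min\{1,L/D\}+L/s\big)\le n_*+C\big(1+L/\sqrt{D+L}\big).\qquad\square
$$

## 5. REDUCTION OF AN ARBITRARY SCORE-BASED RULE

We construct a prior on $\mathcal G$ under which the queries and the Laplacian give no additional information about the change. The first step is to show that a random matrix of rank $q+1$ hides small perturbations from $q$ queries.

**Lemma 5.1.** *Let $M$ be a random $\ell\times(q+1)$ matrix with a Lebesgue density, where $\ell\ge q+2$. Consider algorithms that are told the trace of a symmetric matrix $W$, compute $q$ adaptive products $Wx$, and return $\varphi(W)\in[0,1]$. As the symmetric matrix $\Sigma$ tends to zero,*

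$$
\sup_\varphi\big|\mathsf E\varphi(MM^\top+\Sigma)-\mathsf E\varphi(MM^\top)\big|\to0.
$$

*Proof.* It suffices to treat deterministic algorithms. Let $H$ be a standard Gaussian $\ell\times(j+1)$ matrix with $\ell\geq j+2$, and put $W=HH^\top/\operatorname{tr}(HH^\top)$. We first prove by induction on $j$ that

$$
\mathsf E\big[h(W)\{\varphi(cW+\Sigma)-\varphi(W)\}\big]\to0\quad\text{as }(c,\Sigma)\to(1,0). \tag{5.1}
$$

The convergence is uniform over 1-Lipschitz $h$ with values in $[0,1]$, and over algorithms that compute $j$ products and are not told the trace.

For $j=0$ the output is constant. For $j\ge1$, rotation invariance lets us take $e_1$ as the first query. The first column of $HH^\top$ is $(s,\sqrt s\,g)$, with $s\sim\chi^2_{j+1}$ and $g$ an independent standard Gaussian vector. The Schur complement of the first entry is an independent Wishart matrix with $j$ degrees of freedom. Its trace has a density and is independent of its normalized version. Hence

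$$
W=R(y)+t(y)W',\qquad y=We_1,\quad R(y)=\frac{yy^\top}{y_1},\quad t(y)=1-\frac{|y|^2}{y_1}.
$$

Here $y$ has a density on the open set $\mathcal O=\{y_1>0,\ t(y)>0\}$. The matrix $W'$ is independent of $y$ and is the analogue of $W$ on $e_1^\perp$, with $j-1$ in place of $j$.

For the perturbed matrix, the first answer is $y$ exactly when $We_1=\tilde y:=(y-\Sigma e_1)/c$. The density of this answer converges in $L^1$ to that of $We_1$. Moreover,

$$
cW+\Sigma=R(y)+t(y)(c'W'+\Sigma'),\qquad c'=\frac{c\,t(\tilde y)}{t(y)},\quad \Sigma'=\frac{cR(\tilde y)+\Sigma-R(y)}{t(y)},
$$

and $\Sigma'e_1=0$. Given $y$, the rest of the algorithm thus computes $j-1$ products with $c'W'+\Sigma'$.

Uniformly for $y$ in compact subsets of $\mathcal O$, we have $(c',\Sigma')\to(1,0)$ and $h(W)=h(R(y)+t(y)W')+o(1)$. The function $h(R(y)+t(y)W')$ is 1-Lipschitz in $W'$. The induction hypothesis now gives (5.1).

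Next take $j=q$ and supply the trace. If the perturbed trace is $t$, then

$$
HH^\top+\Sigma=t(cW+\Sigma/t),\qquad c=1-\operatorname{tr}\Sigma/t.
$$

The trace is independent of $W$, and its density converges in $L^1$. Conditioning on it and applying (5.1), we obtain

$$
\mathsf E\big[h(HH^\top)\{\varphi(HH^\top+\Sigma)-\varphi(HH^\top)\}\big]\to0
$$

uniformly in $\varphi$, for each bounded Lipschitz $h$. The law of $MM^\top$ has a density with respect to that of $HH^\top$. Approximating this density in $L^1$ by such functions $h$ completes the proof. □

We now define the hard models. Let $m=\lceil L/r\rceil$, and assume

$$
D\ge4m+10. \tag{5.2}
$$

Split $\mathbb R^{d-1}$ into orthogonal subspaces $\mathcal E$ and $\mathcal W$, of dimensions $m+q+1$ and $p=D-m-2$. Subscripts $\mathcal E$ and $\mathcal W$ denote components. Fix $\beta\in\mathbb R^{d-1}$ with $|\beta|^2=2\gamma$ and $0<|\beta_{\mathcal E}|^2\le1/m$, and put $\sigma=\sqrt{2I}$. For an invertible $(d-1)\times(d-1)$ matrix $F$ and any $\theta_0$, let

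$$
A=\begin{pmatrix}1&0\\-F\beta/\sigma&F\end{pmatrix},\qquad\Omega=AA^\top,\qquad a=\sigma e_1,\qquad\theta_1=\theta_0+\Omega^{-1}a .
$$

Then $|a|^2=a^\top\Omega a=2I$ and $A^{-1}a=(\sigma,\beta)$, so the model belongs to $\mathcal G$.

The whitened observations $\xi_i=(\eta_i,\zeta_i)=A^\top(X_i-\theta_0)$ have identity covariance. Their mean is $0$ before the change and $(\sigma,\beta)$ after it, whatever $F$ and $\theta_0$ are. We have

$$
X_i=\theta_0+\Big(\eta_i+\frac{\beta^\top\zeta_i}\sigma,\ F^{-\top}\zeta_i\Big),\quad Y_i=\Big(\eta_i,\ F\zeta_i-\frac{\eta_iF\beta}\sigma\Big),\quad Z_i=\sigma\eta_i-I. \tag{5.3}
$$

Let $B_\varepsilon$ be the identity on $\mathcal E$ and $\varepsilon$ times the identity on $\mathcal W$. The *$\varepsilon$-prior* takes $F=GB_\varepsilon$, where $G$ is a standard Gaussian matrix, and independently $\theta_0\sim\mathcal N(0,\varepsilon^{-4}\mathrm{Id})$.

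Write $w_i=(\zeta_i)_{\mathcal W}$, and let $\Pi_n$ be the orthogonal projection on $\operatorname{span}\{w_i-w_1:i\le n\}$. Let $\mathcal H_n$ be generated by

$$
\eta_i,\quad(\zeta_i)_{\mathcal E},\quad w_i-w_1\quad(i\le n),\qquad\text{and}\qquad\Pi_nw_1.
$$

These $\sigma$-fields increase with $n$. They omit only the common component $(\mathrm{Id}-\Pi_n)w_1$ of $w_1,\dots,w_n$.

**Lemma 5.2.** *Assume (5.2), and let $\tau$ be a score-based rule with $q$ queries. There is a randomized $(\mathcal H_n)$-stopping time $T\le m$ with the following property. Along some sequence $\varepsilon\to0$, the law of $\tau\wedge m$, averaged over the $\varepsilon$-prior, converges to the law of $T$ under $\mathsf P_\infty$ and under every $\mathsf P_k$.*

*Proof.* For $n<m$, hold $\xi=(\xi_1,\dots,\xi_n)$ fixed. Let $\varphi_n^\varepsilon(\xi)$ be the probability of $\{\tau\le n\}$ over the prior and the rule's randomization.

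Let $P$ be the matrix with columns $\zeta_i-\zeta_1$, $2\le i\le n$; it is empty if $n=1$. For almost every $\xi$, the matrix $P_{\mathcal W}$ has full column rank, and the $\mathcal E$-components of $\beta,\zeta_1,\dots,\zeta_n$ are linearly independent. Fix such a $\xi$ and any $v\in\mathcal W$ with $v^\top P=0$. Obtain $\xi'$ by adding $v$ to every $\zeta_i$. We claim that

$$
\varphi_n^\varepsilon(\xi')-\varphi_n^\varepsilon(\xi)\to0. \tag{5.4}
$$

*Step 1: removing the location.* Given $F$, the vector $X_1$ is Gaussian with covariance $\varepsilon^{-4}\mathrm{Id}$, and its mean is $O_P(1/\varepsilon)$. At a total variation cost $o(1)$, we may replace it by an independent centered Gaussian vector with that covariance, keeping the differences $X_i-X_1$.

A query at $x$ amounts to the product $\Omega(x-X_1)$. The quantities $\eta_i$ and $\beta^\top P$ are the same for $\xi$ and $\xi'$. By (5.3), the rule up to time $n$ is therefore one randomized algorithm, the same in both cases. It receives

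$$
F^{-\top}P,\quad F\beta,\quad F\zeta_1,\dots,F\zeta_n \tag{5.5}
$$

(with $\zeta_i+v$ in place of $\zeta_i$ for $\xi'$). It is also told the trace of $FF^\top$, and it computes $q$ products with $FF^\top$.

*Step 2: matching the inputs.* Choose $u$ in the span of the $\mathcal E$-components of $\beta,\zeta_1,\dots,\zeta_n$, with $u^\top\beta=0$ and $u^\top\zeta_i=1$ for all $i$. The matrix $Q=\mathrm{Id}-vu^\top$ satisfies

$$
Q(\zeta_i+v)=\zeta_i,\qquad Q\beta=\beta,\qquad Q^\top P=P.
$$

Also $FQ=G(\mathrm{Id}-\varepsilon vu^\top)B_\varepsilon$, so the laws of $FQ$ and $F$ differ by $o(1)$ in total variation. Replace $F$ by $FQ$ in the experiment for $\xi'$. Its inputs (5.5) become those for $\xi$, and its matrix becomes $FF^\top+\Sigma$, where

$$
\Sigma=|u|^2(Fv)(Fv)^\top-(Fv)(Fu)^\top-(Fu)(Fv)^\top .
$$

Since $u^\top P=v^\top P=0$, we have $\Sigma F^{-\top}P=0$.

*Step 3: hiding $\Sigma$.* Choose a $(q+1)$-dimensional subspace $\mathcal M\subset\mathcal E$ orthogonal to $\beta,\zeta_1,\dots,\zeta_n$. It is also orthogonal to $u$ and $v$. At a further cost $o(1)$, take $F=GR_\varepsilon B_\varepsilon$ in both experiments, where

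$$
R_\varepsilon=\mathrm{Id}+\varepsilon P_{\mathcal W}(P_{\mathcal W}^\top P_{\mathcal W})^{-1}P_{\mathcal E}^\top .
$$

Put $U=G^{-\top}P_{\mathcal W}$. Then $F^\top U=B_\varepsilon(P_{\mathcal W}+\varepsilon P_{\mathcal E})=\varepsilon P$, so $F^{-\top}P=U/\varepsilon$.

Let $M$ be the matrix of $G|_{\mathcal M}$ in an orthonormal basis of $\mathcal M$. The map $R_\varepsilon B_\varepsilon$ is the identity on $\mathcal M$ and preserves $\mathcal M^\perp$. Hence the inputs (5.5), the matrix $\Sigma$, and $FF^\top-MM^\top$ are all determined by $\varepsilon$ and

$$
\mathcal J=(U,\ G|_{\mathcal M^\perp}).
$$

Moreover $M^\top U=0$ and $\Sigma U=0$. For fixed $\mathcal J$ we have $\Sigma\to0$, because $Fv=\varepsilon Gv$ and $Fu$ stays bounded.

Given $\mathcal J$, the matrix $M$ has a density on the linear space $\{M:M^\top U=0\}$, and this density does not depend on $\varepsilon$. To see this, note that the first $n-1$ rows of $U$ almost surely form an invertible matrix. The equation $G^\top U=P_{\mathcal W}$ then determines the first $n-1$ rows of $G$, column by column, from $U$ and the remaining rows $G'$. Thus $G\mapsto(U,G')$ is a diffeomorphism off a closed null set, and $(U,G')$ has a density. Conditioning on $\mathcal J$ fixes $U$ and $G'|_{\mathcal M^\perp}$. The remaining entries $G'|_{\mathcal M}$ are linear coordinates for $M$.

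Apply Lemma 5.1, conditionally on $\mathcal J$, in the orthogonal complement of the columns of $U$. This space has dimension $d-n\ge q+2$. Dominated convergence gives (5.4).

*Step 4: passing to the limit.* Under $\mathsf P_\infty$, two conditionally independent copies of $\xi$ given $\mathcal H_n$ differ by a shift $v$ of the kind just considered. Hence (5.4) implies

$$
\mathsf E_\infty\big|\varphi_n^\varepsilon-\mathsf E_\infty[\varphi_n^\varepsilon\mid\mathcal H_n]\big|\to0.
$$

Choose a sequence $\varepsilon\to0$ along which every $\varphi_n^\varepsilon$, $n<m$, converges weakly in $L^2(\mathsf P_\infty)$. The limits $\varphi_n$ are $\mathcal H_n$-measurable and satisfy $0\le\varphi_1\le\dots\le\varphi_{m-1}\le1$. Put $\varphi_m=1$. Let $T$ be the first $n$ at which $\varphi_n$ exceeds an independent uniform variable on $(0,1)$.

The likelihood ratio of $(\xi_1,\dots,\xi_m)$ under $\mathsf P_k$ lies in $L^2(\mathsf P_\infty)$. Weak convergence therefore gives the required convergence under each $\mathsf P_k$ as well. □

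## 6. DELAY ANALYSIS OF AN ARBITRARY SCORE-BASED RULE

Fix $k$. The log-likelihood ratio of $\mathsf P_k$ to $\mathsf P_\infty$ on $\mathcal H_n$ is $\sum_{i=k}^nZ_i+\Gamma_n$. Here $\Gamma_n$ is the log-likelihood ratio of the part of $\mathcal H_n$ that comes from the $\zeta_i$.

**Lemma 6.1.** *Assume (5.2). For $n\le m$,*

$$
\mathsf E_k[\Gamma_n]\le\frac{\gamma n^2}{p-3}+Ck.
$$

*Proof.* The left side is a Kullback-Leibler divergence. The $\mathcal E$-components contribute at most $n|\beta_{\mathcal E}|^2/2\le1/2$. For $n=1$ there is no other contribution.

Let $n\ge2$ and $l=(n-k+1)^+$. An orthogonal transformation of the time index turns $w_1,\dots,w_n$ into the independent vectors

$$
\sqrt n\,\bar w\sim\mathcal N(l\beta_{\mathcal W}/\sqrt n,\mathrm{Id}),\qquad g\sim\mathcal N(c\beta_{\mathcal W},\mathrm{Id}),
$$

and $n-2$ standard Gaussian vectors. Here $c^2=l(n-l)/n\le k-1$. Observing the differences and $\Pi_nw_1$ is equivalent to observing the last $n-1$ of these vectors and $\Pi_n\bar w$. By the chain rule, their contribution is at most

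$$
c^2\gamma+\tfrac n2\,\mathsf E_k|\Pi_n\beta_{\mathcal W}|^2 .
$$

Project $\beta_{\mathcal W}$ first on $g$. The part of $g$ orthogonal to $\beta_{\mathcal W}$ is independent of $g^\top\beta_{\mathcal W}$. Its squared length is $\chi^2_{p-1}$, whose reciprocal has mean $1/(p-3)$. The rest of the range of $\Pi_n$ is a uniformly random $(n-2)$-dimensional subspace of $g^\perp$. Therefore

$$
\mathsf E_k|\Pi_n\beta_{\mathcal W}|^2\le2\gamma\Big(\frac{1+2\gamma c^2}{p-3}+\frac{n-2}{p-1}\Big).
$$

The lemma follows because $n\le p-3$. □

**Theorem 6.2.** *Every score-based rule $\tau$ with $q$ queries and $\sup_{\mathcal G}\mathrm{PFA}(\tau)\le\alpha$ satisfies*

$$
\sup_{\mathcal G}\mathrm{ADD}(\tau)\ge\frac L\mu-\frac{\gamma L^2}{\mu^3D}-C\Big(1+\frac{L^3}{D^2}\Big).
$$

*The same bound holds for $\sup_{\mathcal G}\mathsf E_1[\tau]$.*

*Proof.* If (5.2) fails, then $D=O(L)$, and the right side is negative for large $C$. So assume (5.2).

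Take $T$ from Lemma 5.2. Then $\mathsf E_\infty[e^{-rT}]\le\alpha+e^{-rm}\le2\alpha$. By (5.3), $\tau_{ss}$ depends only on the $\eta_i$. Thus $T'=T\wedge\tau_{ss}$ is a randomized $(\mathcal H_n)$-stopping time with $\mathsf E_\infty[e^{-rT'}]\le3\alpha$. Inequality (3.2) and Wald's identity give

$$
L-\log3\le\mu\,\mathsf E_k[(T-k+1)^+]+r(k-1)+\mathsf E_k[\Gamma_{T'}]. \tag{6.1}
$$

As a log-likelihood ratio process, $\Gamma_n$ is a $\mathsf P_k$-submartingale. It remains one when the independent variables $\eta_i$ and the randomization are added to its filtration. Also $T'\le\tau_{ss}\wedge m$, and $\tau_{ss}$ is independent of $(\Gamma_n)$. Optional sampling, Lemma 6.1 and (3.4) yield

$$
\mathsf E_k[\Gamma_{T'}]\le\mathsf E_k[\Gamma_{\tau_{ss}\wedge m}]\le\frac{\gamma\,(L^2/\mu^2+CL^{3/2}+2mk)}{p-3}+Ck.
$$

By (5.2), $m\le p-3$ and $1/(p-3)\le\min\{2/D,\ 1/D+CL/D^2\}$. Since $L^{3/2}/D\le1+L^3/D^2$, we obtain

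$$
\mathsf E_k[\Gamma_{T'}]\le\frac{\gamma L^2}{\mu^2D}+C\Big(k+\frac{L^3}{D^2}\Big).
$$

Substitute this in (6.1) and average over $\pi_k$, or take $k=1$. This proves both bounds for $T$. By Lemma 5.2, the delay of $T$ is a limit of prior averages of the delay of $\tau\wedge m$. It is therefore at most the worst-case delay of $\tau$. □

**Theorem 6.3.** *Fix $\rho\in(0,1)$, $\lambda>0$ and $0<I<K$. Uniformly over $0\le q\le d-2$ and $\alpha\le1/e$, the minimax delay over $\mathcal G$ satisfies*

$$
\mathrm{ADD}^*=\frac L\mu-\frac{(K-I)L^2}{\mu^3D}+O\Big(1+\frac L{\sqrt D}+\frac{L^3}{D^2}\Big). \tag{6.2}
$$

*Along any sequence of triples $(d,q,\alpha)$ with $\alpha\to0$, the following hold.*

1. *$\mathrm{ADD}(\tau_{ss})/\mathrm{ADD}^*\to1$ if and only if $L=o(D)$.*
2. *$\mathrm{ADD}(\tau_{ss})-\mathrm{ADD}^*$ is bounded if and only if $L/\sqrt D$ is bounded.*
3. *If $\sqrt D\ll L\ll D$, then $\mathrm{ADD}(\tau_{ss})-\mathrm{ADD}^*\sim(K-I)L^2/(\mu^3D)$, and $\tau_{sub}$ attains this improvement to leading order.*
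4. *If $L\ge(K+r)D$, then $\mathrm{ADD}^*\sim L/(K+r)$, the optimal delay for a known model.*

*Proof.* If $n_*\le D$, then $n_*=L/\mu-\gamma n_*^2/(\mu D)$. Substituting this identity into itself gives

$$
n_*=\frac L\mu-\frac{\gamma L^2}{\mu^3D}+O\Big(\frac{L^3}{D^2}\Big).
$$

If $n_*>D$, the same formula holds because its error term dominates the other terms. Theorems 4.1 and 6.2 now give (6.2). Together with Lemma 3.1, this proves statement 3 and the "if" parts of statements 1 and 2.

Suppose $L/D$ stays bounded away from zero along a subsequence. Then so does $n_*/D$, and hence $n_*\le(1-\delta)L/\mu$ for some $\delta>0$. The error in Theorem 4.1 is $O(\sqrt L)$, so $\tau_{sub}$ saves a fixed fraction of the delay. This and statement 3 prove the "only if" parts.

In statement 4 we have $n_*=L/(K+r)$. The matching lower bound is (3.2) with the full likelihood ratio. □

## 7. ASYMPTOTIC PERFORMANCE FOR WELL-CONDITIONED MODELS

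The models of Section 5 become ill conditioned as $\varepsilon\to0$. For rules that evaluate the scores only at the data, the first-order bound does not need this.

Define $\kappa>1$ by $I/K=4\kappa/(1+\kappa)^2$. The Kantorovich inequality states that a positive definite $\Omega$ with condition number $c$ satisfies

$$
(a^\top\Omega a)(a^\top\Omega^{-1}a)\le\frac{(1+c)^2}{4c}|a|^4 .
$$

By (2.2), every model in $\mathcal G$ therefore has condition number at least $\kappa$.

**Theorem 7.1.** *Let $q=0$, $L\to\infty$ and $L=o(d)$. Restrict both the false alarm constraint and the worst-case delay to the models in $\mathcal G$ with condition number $\kappa$. The minimax delay is still $(1+o(1))L/\mu$.*

*Proof.* Lemma 3.1 gives the upper bound. For the lower bound, let $\Omega$ have eigenvalues $\omega_1=2/(1+\kappa)$ and $\omega_2=\kappa\omega_1$. Let its eigenspaces $\mathcal E_1,\mathcal E_2$ have dimensions $\lfloor d/2\rfloor$ and $\lceil d/2\rceil$. Take $a=a_1+a_2$ with $a_j\in\mathcal E_j$ and $|a_j|^2=I$. By (2.2), this model lies in $\mathcal G$.

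As a prior, apply a uniformly random orthogonal map and an independent Gaussian translation. Take the translation so diffuse that $X_1$ can be replaced by independent noise at a total variation cost at most $\alpha$, as in Step 1 of Lemma 5.2.

Fix $\delta\in(0,1)$ and put $n=\lfloor(1-\delta)L/\mu\rfloor$. After that replacement, let $\varphi$ be the prior-averaged probability of $\{\tau\le n\}$ given the untransformed data. It depends only on the inner products among $a$, the differences $X_i-X_1$ and $Y_i-Y_1$, and $\bar Y=n^{-1}\sum_{i\le n}Y_i$. The false alarm constraint gives $\mathsf E_\infty\varphi\le2\alpha e^{rn}$. We show that $\mathsf E_1\varphi\to0$.

Condition on the differences. They are independent of $\bar Y$ and have the same law under $\mathsf P_1$ and $\mathsf P_\infty$. Their components in $\mathcal E_j$ span a uniformly random $(n-1)$-dimensional subspace of $\mathcal E_j$. Let $\mathcal U$ be the sum of these two subspaces, and let $\mathcal T=\mathcal U+\operatorname{span}\{a_1,a_2\}$. Both are invariant under $\Omega$.

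Now $\varphi$ depends only on the projection $\hat Y$ of $\bar Y$ on $\mathcal U+\operatorname{span}\{a\}$, and on

$$
n|\bar Y|^2=V+\omega_1\chi_1+\omega_2\chi_2 .
$$

Here $V/n$ is the squared length of the projection of $\bar Y$ on $\mathcal T$. Under both measures, $\chi_j$ is chi-square with $\dim\mathcal E_j-n$ degrees of freedom, and $\chi_1$, $\chi_2$ and $(\hat Y,V)$ are independent.

Let $a'$ be the projection of $a$ on $\mathcal U$, and put $a''=a-a'$. Under $\mathsf P_1$, the log-likelihood ratio $\Lambda$ of $\hat Y$ is conditionally $\mathcal N(nJ,2nJ)$, where

$$
J=\tfrac12a'^\top\Omega^{-1}a'+\frac{|a''|^4}{2a''^\top\Omega a''}.
$$

Since $\mathsf E|a'|^2=O(n/d)\to0$, we have $\Lambda=nI+o_P(n)$.

Under $\mathsf P_1$, draw $V'$ from the $\mathsf P_\infty$-conditional law of $V$ given $\hat Y$, using independent randomness. We have $V=O_P(n)$ because $\dim\mathcal T=2n$. We also have $V'=O_P(n)$. Indeed, only one coordinate is redrawn, and its conditional mean is $O(|\hat Y|)$ and its variance is $O(1/n)$.

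Put $s=(V-V')/\omega_1$, and let $g$ be the density of $\chi_1$. Changing measure and then translating $\chi_1$ gives

$$
\mathsf E_\infty\varphi=\mathsf E_1\big[e^{-\Lambda}\varphi(\hat Y,V'+\omega_1\chi_1+\omega_2\chi_2)\big]\ge\mathsf E_1\Big[e^{-\Lambda}\frac{g(\chi_1+s)}{g(\chi_1)}\,\varphi(\hat Y,n|\bar Y|^2)\Big].
$$

With $h=\dim\mathcal E_1-n$,

$$
\log\frac{g(\chi_1+s)}{g(\chi_1)}=\Big(\frac h2-1\Big)\log\Big(1+\frac s{\chi_1}\Big)-\frac s2=O_P\Big(\frac n{\sqrt d}+\frac{n^2}d\Big)=o_P(n).
$$

Hence $\mathsf E_1\varphi\le2\alpha e^{\mu n+o(n)}+o(1)\to0$.

The likelihood ratio of $\mathsf P_k$ to $\mathsf P_1$ has second moment $e^{2K(k-1)}$. By the Cauchy–Schwarz inequality, $\mathsf E_k\varphi\to0$ for every fixed $k$. The prior-averaged delay is therefore at least $(1-o(1))n$. Let $\delta\to0$. □

We close with four remarks on the scope of these results.

1. The lower bounds are worst-case bounds. They do not prevent a rule from being faster on a particular model.
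2. Some restriction on queries is necessary in Theorem 7.1. At condition number $\kappa$, conjugate gradients bring (4.1) within a factor $1-\delta$ of $K$ using $O(\sqrt\kappa\log(2/\delta))$ queries.
3. The prior parameter is fixed, as in Banerjee and Tarokh (2024). We make no claim when $\rho\to0$, where a long pre-change record becomes available.
4. When $L/D$ converges to a constant in $(0,K+r)$, Theorem 4.1 improves on $\tau_{ss}$ at first order. We have not determined the optimal constant in that range.

## 8. CONCLUSION

For Gaussian mean shifts with an unrestricted precision matrix and a fixed geometric prior, the scaled Fisher divergence governs the first-order minimax delay of score-based rules exactly when $|\log\alpha|=o(d-q)$. In this range, the loss relative to the likelihood ratio comes from having access to the model only through its scores, and no other statistic can remove it in the worst case. The Hyvärinen score-based Shiryaev recursion is then first-order minimax. It is within a constant of minimax when $|\log\alpha|=O(\sqrt{d-q})$. Between these two scales, the subspace algorithm attains the largest possible improvement to leading order.
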